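# A Geometric Approach to Tuning the Relaxation Rate in Alternating Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best relaxation rate for alternating projections depends on the angle θ between the two sets, which is rarely known. In 2017, Fält and Giselsson proposed replacing θ by the angle between the last two steps. They argued without proof that this estimate converges to θ for subspaces, and they observed optimal performance in experiments. We prove both properties when the initial relaxation rate is 1, and we identify the exceptional starting points. For every other initial rate, either the estimate converges to θ or the run is faster than the tuned rate. The rate guarantee also extends to closed convex sets in Hilbert space. Under linear regularity, the error falls by a factor $e^{-L}$ within $1+O(L^{-1/2})$ times the optimal worst-case number of iterations, uniformly in the dimension and as θ tends to zero.

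## 1 - Introduction

Many algorithms move a fraction α of the way from the current point to a target. In Q-learning, α is the learning rate. Osei Bonsu (2024) suggests reading it from the angle between two vectors produced by the run, and locating its equilibrium value with an angular bisector. We study another angle-based rule for the iteration

$$y_k=(1-\alpha)x_k+\alpha P_Vx_k,\qquad x_{k+1}=(1-\alpha)y_k+\alpha P_Uy_k,$$

where $P_U$ and $P_V$ are projections onto two convex sets. No theorem of that paper is used.

For subspaces with Friedrichs angle θ, the choice α = 1 has rate $\cos^2\theta$. The choice $\alpha=2/(1+\sin\theta)$ improves this to $(1-\sin\theta)/(1+\sin\theta)$ (Fält & Giselsson, 2017), as in the theory of successive over-relaxation (Young, 1954). Recent accelerations also take spectral information as input (Li et al., 2026; Zheng & Chen, 2026). Conjugate gradients needs no such input, but relies on linearity.

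Fält and Giselsson (2017, Algorithm 1) introduced the adaptive rule studied here. For subspaces and $x_0\in U+V$, they proved that its estimate is at least θ. They left convergence of the estimate unproved and gave no rate. Their later paper argues convergence of the estimate for convex sets with smooth boundaries meeting at an acute angle (Fält & Giselsson, 2021, Remark 8). Related rules have been studied for linear systems (Hageman & Young, 1981), power iteration (Austin et al., 2024) and accelerated gradient descent (Cavalcanti et al., 2025).

We analyse the Fält–Giselsson rule without modifying it. The main step is to test the projection inequalities against the external bisector of two successive normals. This shows that the observed angle can only decrease, and the decrease controls the cost of not knowing θ.

## 2 - Key Definitions

1. The Projection Game:
   - $U$ and $V$ are closed convex subsets of a real Hilbert space, with $Z=U\cap V\ne\emptyset$. One player picks $p\in V$, the other picks $q\in U$, and both pay $\|p-q\|$. The best replies are the projections. The Nash equilibria are the pairs $(z,z)$ with $z\in Z$.

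2. The Angle Rule:
   - Given $x_0$ and $\alpha_0\in(0,2)$, set
$$\begin{aligned}p_k&=P_Vx_k,& a_k&=x_k-p_k,& y_k&=x_k-\alpha_ka_k,\\ q_k&=P_Uy_k,& b_k&=q_k-y_k,& x_{k+1}&=y_k+\alpha_kb_k,\end{aligned}$$
$$\cos\theta_k=\frac{|\langle a_k,b_k\rangle|}{\|a_k\|\|b_k\|},\qquad \alpha_{k+1}=\frac2{1+\sin\theta_k}.$$
   - We put $\theta_k=\pi/2$ if either vector vanishes.
   - Write $D=\operatorname{dist}(x_0,Z)$. Relaxed projections are nonexpansive and fix $Z$, so $\|a_k\|,\|b_k\|\le D$.

3. The Tuned Rate:
   - For $0\le\phi\le\pi/2$, let $\rho(\phi)=\cos\phi/(1+\sin\phi)$ and $\gamma(\phi)=\rho(\phi)^2$. Then
$$1+\rho^2=\frac2{1+\sin\phi},\qquad (1+\rho^2)\cos\phi=2\rho,\qquad 1-\rho\cos\phi=\frac{1-\rho^2}{1+\rho^2}=\sin\phi.$$
   - Also $\rho'\le-1/2$ and $\phi\le\log(1/\rho)\le\tan\phi$.

4. Regularity:
   - The problem is *θ-regular*, where $0\le\theta<\pi/2$, if
$$\operatorname{dist}(p,U)\ge\sin\theta\,\operatorname{dist}(p,Z)$$
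   for all $p\in V$ within distance $D$ of $P_Zx_0$. These points include every $p_k$.
   - Every problem is 0-regular. Subspaces satisfy the inequality with their Friedrichs angle $\theta_F$, which in finite dimensions is the smallest nonzero principal angle.

5. Standard Start:
   - A start is *standard* if $\alpha_0=1$ and $\langle a_0,b_0\rangle>0$.
   - It suffices to take $\alpha_0=1$ and $x_0\in U$. The projection inequality then gives $\langle a_0,b_0\rangle\ge\|b_0\|^2$, and $b_0=0$ means that $x_1\in Z$.
   - If $\alpha_0=1$ and $V$ is a subspace, any $x_0$ will do. If $\langle a_0,b_0\rangle<0$, reflecting $x_0$ in $V$ changes the sign of $a_0$ and nothing afterwards. If $\langle a_0,b_0\rangle=0$, then $\alpha_1=1$ and $x_1\in U$, so we drop the first iteration.

6. Half-Steps:
   - Put $z_{2k}=a_k$, $z_{2k+1}=b_k$, $\omega_{2k}=\omega_{2k+1}=\alpha_k$ and $\beta_n=\omega_n-1$.
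   - Put $r_n=\|z_n\|$, $u_n=z_n/r_n$ and $d_n=\langle u_{n-1},u_{n+1}\rangle$.
   - Let $\phi_n$ be the angle between $z_n$ and $z_{n+1}$, with $\phi_n=\pi/2$ for $n<0$. Write $c_n=\cos\phi_n$ and $s_n=\sin\phi_n$.
   - For $n\ge1$, the next step and the previous overshoot are measured by
$$X_n=\frac{2r_{n+1}}{\omega_nr_n},\qquad Y_n=\frac{2\beta_{n-1}r_{n-1}}{\omega_nr_n}.$$

## 3 - Theorem 1

*From a standard start, no $z_n$ vanishes and the angles $\phi_n$ are nonincreasing. In particular, $\theta_k=\phi_{2k}$ is nonincreasing and $\alpha_k$ is nondecreasing. For $n\ge1$,*

$$0\le Y_n\le c_{n-1}\le X_n\le2c_n.\tag{1}$$

Proof:

The definitions give

$$q_k-p_k=z_{2k+1}-\beta_{2k}z_{2k},\qquad q_k-p_{k+1}=z_{2k+2}-\beta_{2k+1}z_{2k+1}.\tag{2}$$

Let $T_n=\omega_nz_n-\beta_{n-1}z_{n-1}-z_{n+1}$. Then $T_{2k+1}=p_{k+1}-p_k$ and $T_{2k+2}=q_k-q_{k+1}$. The vector $a_k$ is an outer normal to $V$ at $p_k$, and $-b_k$ is an outer normal to $U$ at $q_k$. Hence

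$$\langle T_n,z_{n-1}\rangle\le0\le\langle T_n,z_{n+1}\rangle.$$

After normalization, these inequalities read

$$2c_{n-1}\le Y_n+X_nd_n,\qquad 2c_n\ge X_n+Y_nd_n.\tag{3}$$

Subtracting them amounts to testing $T_n$ against the external bisector $u_{n+1}-u_{n-1}$. It gives

$$2(c_n-c_{n-1})\ge(X_n-Y_n)(1-d_n).\tag{4}$$

So the angle cannot increase while $X_n\ge Y_n$. We show by induction that the rule maintains this condition.

Put $\kappa_n^2=4\beta_{n-1}/(\omega_{n-1}\omega_n)$. Then $\kappa_1=0$, and $X_{n-1}Y_n=\kappa_n^2$ for $n\ge2$. The rule gives

$$\kappa_n^2=\begin{cases}c_{n-3}^2,&n\text{ odd},\\(1-s_{n-4})(1+s_{n-2}),&n\text{ even}.\end{cases}\tag{5}$$

Suppose that $z_0,\dots,z_n$ are nonzero, that $0<c_0\le\dots\le c_{n-1}$, and that (1) holds at smaller indices. If $n=1$, then $Y_n=0$. If $n\ge2$, then (5) gives $\kappa_n\le c_{n-2}$, so

$$Y_n=\kappa_n^2/X_{n-1}\le c_{n-2}\le c_{n-1}.$$

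The first inequality of (3) holds with $X_nd_n$ read as zero if $z_{n+1}=0$. It gives $X_nd_n\ge c_{n-1}>0$. Thus $z_{n+1}\ne0$, $d_n>0$ and $X_n\ge c_{n-1}\ge Y_n$. Now (4) gives $c_n\ge c_{n-1}$, and the second inequality of (3) gives $X_n\le2c_n$. Q.E.D.

## 4 - Theorem 2

*From a standard start, let $\phi_\infty=\lim\phi_n$. Then*

$$X_n\to\cos\phi_\infty,\qquad Y_n\to\cos\phi_\infty,\qquad r_{n+1}/r_n\to\rho(\phi_\infty).$$

*If the problem is θ-regular, then $\phi_\infty\ge\theta$. Thus $\alpha_k$ never exceeds the tuned value $2/(1+\sin\theta)$.*

**Lemma 1:** Fix $\vartheta\in[0,\phi_\infty]$ and define

$$e_n=\phi_n-\vartheta,\qquad h_n=\max(X_n-c_n,0),$$

$$\Psi_n=\sqrt{h_n^2+s_n^2-\sin^2\vartheta},\qquad W_n=\Psi_n+4(e_{n-3}+e_{n-2}+e_{n-1}).$$

Then $W_n^2-W_{n+1}^2\ge h_n^3/3$ for all $n\ge1$.

Proof: By (3),

$$X_n(2c_n-X_n)\ge X_nY_nd_n\ge Y_n(2c_{n-1}-Y_n).$$

Completing the squares and shifting the index gives

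$$h_{n+1}^2+s_{n+1}^2\le(c_n-Y_{n+1})^2+s_n^2.\tag{6}$$

By (5), $\kappa_{n+1}$ equals either $c_{n-2}$ or $c_{n-3}\sqrt{(1+s_{n-1})/(1+s_{n-3})}$. In both cases

$$c_{n-3}-(s_{n-3}-s_{n-1})\le\kappa_{n+1}\le c_n.$$

Hence $c_n-\kappa_{n+1}\le2(e_{n-3}-e_n)$. Since $Y_{n+1}\ge\kappa_{n+1}^2/(c_n+h_n)$,

$$0\le c_n-Y_{n+1}\le\frac{c_nh_n+c_n^2-\kappa_{n+1}^2}{c_n+h_n}\le\frac{h_n}{1+h_n}+4(e_{n-3}-e_n).$$

By (1) we have $h_n\le1$, so $h_n^2/(1+h_n)^2\le h_n^2-\frac34h_n^3$. Equation (6) and the triangle inequality in the plane give

$$\Psi_{n+1}\le\sqrt{\Psi_n^2-\tfrac34h_n^3}+4(e_{n-3}-e_n).$$

Therefore $W_n-W_{n+1}\ge\Psi_n-\sqrt{\Psi_n^2-\frac34h_n^3}\ge0$. Multiplying by $W_n+W_{n+1}\ge\Psi_n$ gives $W_n^2-W_{n+1}^2\ge\frac38h_n^3$. ∎

**Lemma 2:** For $n=2k$, let $G_n=r_{n+1}-\beta_nc_nr_n$. Then

$$0<G_n\le s_n\operatorname{dist}(p_k,Z),\qquad\|q_k-p_k\|\le\sqrt2\,G_n.$$

Proof: Every $z\in Z$ satisfies $\langle z-p_k,u_n\rangle\le0\le\langle z-q_k,u_{n+1}\rangle$. By (2),

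$$G_n=\langle q_k-p_k,u_{n+1}\rangle\le\langle z-p_k,u_{n+1}-c_nu_n\rangle\le s_n\|z-p_k\|.$$

Let $\sigma=\rho(\phi_{n-2})$, so that $\beta_n=\sigma^2$. We have $r_{n+1}\ge\omega_nc_{n-2}r_n/2=\sigma r_n$, by (1) when $n\ge2$ and trivially when $n=0$. Since $\sigma\le\rho(\phi_n)$,

$$G_n\ge\sigma r_n(1-\sigma c_n)\ge\sigma r_ns_n.$$

Consequently $\|q_k-p_k\|^2=G_n^2+\sigma^4r_n^2s_n^2\le2G_n^2$.

Finally, $G_0=r_1>0$. If $G_{n-2}>0$, then $s_{n-2}>0$. This gives $0<\sigma<1$, and so $G_n>0$. ∎

**Proof of Theorem 2:** Lemma 1 with $\vartheta=0$ gives $h_n\to0$. By (1) and (5), each of $X_n$, $\kappa_n$ and $Y_n$ tends to $\cos\phi_\infty>0$. It follows that $r_{n+1}/r_n=\omega_nX_n/2$ tends to $\rho=\rho(\phi_\infty)$. By (3), $d_n\to1$.

Now let $\theta>0$ and $n=2k$. Regularity and Lemma 2 give $\sin\theta\le\sqrt2s_n$, so $\phi_\infty>0$.

To remove the factor $\sqrt2$, consider the point $(q_k+\beta_nq_{k-1})/\omega_n$ of $U$. By (2) and $d_n\to1$,

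$$\frac{\operatorname{dist}(p_k,U)}{r_n}\le\frac{\|z_{n+1}-\beta_n\beta_{n-1}z_{n-1}\|}{\omega_nr_n}\longrightarrow\frac{\rho-\rho^3}{1+\rho^2}=\rho\sin\phi_\infty.$$

On the other hand,

$$\frac{\operatorname{dist}(p_k,Z)}{r_n}\ge\frac{G_n}{s_nr_n}\longrightarrow\rho.$$

Regularity gives $\sin\phi_\infty\ge\sin\theta$. Q.E.D.

## 5 - A Benchmark Example

### 5.1 - Setup and Results

We adapt the classical chain construction (Nesterov, 2004). Let $0<\theta<\pi/2$ and $\rho=\rho(\theta)$. In $\ell^2$, take

$$V=\{\xi:\xi_{2j+1}=\rho\xi_{2j}\text{ for }j\ge0\},\qquad U=\{\xi:\xi_0=1,\ \xi_{2j+2}=\rho\xi_{2j+1}\text{ for }j\ge0\}.$$

The only common point is $x^*=(1,\rho,\rho^2,\dots)$. For $p\in V$, let $m_j$ be coordinate $2j$ of $p-x^*$. Then

$$\operatorname{dist}(p,U)^2=m_0^2+\sum_{j\ge0}\frac{(m_{j+1}-\rho^2m_j)^2}{1+\rho^2}\ge\frac{(1-\rho^2)^2}{1+\rho^2}\|m\|^2=\sin^2\theta\,\|p-x^*\|^2.$$

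So the problem is θ-regular.

Start at $x_0=(1,0,0,\dots)\in U$. Each projection extends the support by at most one coordinate. Any point $x$ built from $2k$ projections and linear combinations is therefore supported on $\{0,\dots,2k\}$, and

$$\|x-x^*\|\ge\gamma(\theta)^kD.$$

### 5.2 - Discussion of Results

In the worst case, reducing the error by $e^{-L}$ takes at least $L/\log(1/\gamma(\theta))$ iterations. This holds for every sequence of relaxation rates, even one chosen with full knowledge of the sets. The next theorem shows that the angle rule matches the leading term.

## 6 - Theorem 3

*Consider a standard start on a θ-regular problem, where $0\le\theta\le\bar\theta<\pi/2$. Put $\gamma=\gamma(\theta)$. There are constants $C$ and $C'$, depending only on $\bar\theta$, such that for all $k\ge1$,*

$$\operatorname{dist}(x_k,Z)\le Ce^{C\sqrt{k\theta}}\gamma^kD,\tag{7}$$

$$\|p_k-q_k\|\le C\left(\theta+\frac1k\right)e^{C\sqrt{k\theta}}\gamma^kD.\tag{8}$$

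*If $\theta>0$ and $L\ge1$, then $\operatorname{dist}(x_k,Z)\le e^{-L}D$ whenever*

$$k\ge\frac{L+C'\sqrt L}{\log(1/\gamma)}.$$

*With no regularity assumption, $\|p_k-q_k\|\le CD/k$.*

By Theorem 2 we may use Lemma 1 with $\vartheta=\theta$. Fix $N=2k$, $\tau=\theta+1/N$ and $\rho=\rho(\theta)$. Write $E_n=e_{n-3}$. For $1\le m<N$, define

$$S_m=\sum_{n=m}^{N-1}E_n,\qquad\Lambda_m=\log(2+W_m/\tau),\qquad R_m=\Lambda_m+\sqrt{N\tau}.$$

Note that $R_m\ge1$. Since $s_n^2-\sin^2\theta\le e_n(e_n+2\theta)$,

$$h_n\le W_n\le h_n+13E_n+\sqrt{2\theta E_n}\le h_n+14E_n+\theta.\tag{9}$$

The value of $C$ may change from line to line.

**Lemma 3:** $\sum_{n=m}^{N-1}h_n\le S_m/4+CR_m$.

Proof: The indices with $h_n\le E_n/4$ contribute at most $S_m/4$. Divide the others into classes $\eta<h_n\le2\eta$, where $\eta=2^j\tau$ and $j\in\mathbb Z$.

At the first index $n$ of a class, (9) gives $W_n^2\le C(\eta^2+\tau\eta)$. By Lemma 1, the class has at most $3W_n^2/\eta^3$ members. Its contribution is therefore at most

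$$\min\{2\eta N,\ C(1+\tau/\eta)\}.$$

The classes with $\eta<\tau$ contribute at most $C\sqrt{N\tau}$ in total, as we see by splitting at $\eta=\sqrt{\tau/N}$ and summing two geometric series. A class with $\eta\ge\tau$ contributes at most $C$, and it is empty unless $\eta<W_m$. There are at most $C\Lambda_m$ such classes. ∎

The term $\Lambda_m$ can be as large as $\log(1/\tau)$. We remove it by choosing $m$ well.

**Lemma 4:** Let $M=\min(N-1,\lceil1/\tau\rceil)$ and $F_m=\sum_{n=m}^MW_n$. For every $K>0$, some $m\in\{1,\dots,M\}$ satisfies

$$K\Lambda_m-F_m\le K\log(2+2K).$$

Proof: With $F_{M+1}=0$, we have $W_me^{-F_m/K}\le\int_{F_{m+1}}^{F_m}e^{-x/K}dx$. Summing gives

$$\sum_{m=1}^Me^{\Lambda_m-F_m/K}\le2M+K/\tau.$$

Since $M\tau\ge1/2$, some term is at most $2+2K$. ∎

**Proof of Theorem 3:** Theorem 1 gives $\omega_n\le2/(1+s_n)$. Hence

$$\frac{r_{n+1}}{r_n}\le\frac{\omega_n(c_n+h_n)}2\le\rho(\phi_n)+h_n\le\rho+h_n-\frac{e_n}2.\tag{10}$$

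Let $m\le M$. By telescoping, $\sum_{n=m}^{N-1}e_n\ge S_m-3\pi/2$. Also $M\theta\le3$, so (9) and Lemma 3 give $F_m\le15S_m+CR_m$. Therefore

$$\sum_{n=m}^{N-1}\left(h_n-\frac{e_n}2\right)\le CR_m-\frac{S_m}4\le CR_m-\frac{F_m}{60}.$$

Multiply the inequalities (10), using $\rho+x\le\rho e^{x/\rho}$. We also have

$$r_m\le D,\qquad1\le1/\rho\le C,\qquad\rho^{-m}\le C,\qquad\tau+W_N\le\tau e^{\Lambda_m}.$$

It follows that

$$r_N(\tau+W_N)\le\tau D\rho^N\exp(C_1R_m-F_m/60),$$

where $C_1$ depends only on $\bar\theta$. Choose $m$ by Lemma 4 with $K=60C_1$. Since $N\tau=2k\theta+1$, we obtain

$$r_N(\tau+W_N)\le C\tau e^{C\sqrt{k\theta}}\gamma^kD.\tag{11}$$

Next,

$$G_N\le r_N\left(h_N+1-\frac{\omega_N}2\right)\le r_N(h_N+\phi_{N-2})\le r_N(W_N+\theta).$$

Lemma 2 and (11) now prove (8).

If $N\theta\ge1$, then (7) follows from (8), (11) and

$$\operatorname{dist}(x_k,Z)\le r_N+\|p_k-q_k\|/\sin\theta.$$

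If $N\theta<1$, then $\gamma^k\ge1/C$, and (7) follows from $\operatorname{dist}(x_k,Z)\le D$.

For the iteration count, put $x=k\log(1/\gamma)\ge2k\theta$. By (7), the relative error is at most $\exp(C+C\sqrt x-x)$. This is at most $e^{-L}$ when $x\ge L+C'\sqrt L$. The last assertion is (8) with $\theta=0$. Q.E.D.

## 7 - Theorem 4

*Let $U,V$ be subspaces of $\mathbb R^d$, let $\alpha_0=1$, and let $x_0$ be arbitrary. Write $V_t=\{v\in V:P_VP_Uv=t^2v\}$. Let $t$ be the largest number in $(0,1)$ such that $x_0$ is not orthogonal to $V_t$, with $t=0$ if there is none. Then*

$$\theta_k\to\arccos t,\qquad\|x_k-P_Zx_0\|^{1/k}\to\gamma(\arccos t).$$

*In particular, $\theta_k\to\theta_F$ for every $x_0$ outside a proper subspace.*

Proof:

Let $J=I-P_U-P_V$. Its nonzero eigenvalues in $(-1,1)$ are plus or minus the cosines of principal angles, and the corresponding eigenvectors bisect pairs of principal vectors. We call an eigenvalue of $|J|$ a *level*.

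The operator $J$ acts as $P_{U^\perp}$ on $V^\perp$ and as $P_{V^\perp}$ on $U^\perp$. The vector $T_n$ of Section 3 lies in $V$ for odd $n$ and in $U$ for even $n$. Projecting it onto the orthogonal complement gives the first of the identities

$$z_{n+1}=\omega_nJz_n-\beta_{n-1}z_{n-1},\qquad\langle z_n,z_{n+1}\rangle=\langle Jz_n,z_{n+1}\rangle.\tag{12}$$

The second follows from the same description of $J$. Both hold for any $\alpha_0$.

The operator $J^2$ commutes with both projections and equals $P_VP_U$ on $V$. So the part of $z_1=-P_{U^\perp}P_Vx_0$ at level $t'$ has norm $\sqrt{1-t'^2}\,\|P_{V_{t'}}x_0\|$.

If $t=0$, then $Jz_1=0$. Since $\beta_0=\beta_1=0$, we get $z_2=z_3=0$ and the iteration has finished.

Otherwise $t$ is the highest level present in $z_1$. The reductions of Definition 5 keep $z_1$ or replace it by $J^2z_1$, so we may assume a standard start. Then $c_n\le\|Ju_{n+1}\|\le t$, and hence $\kappa_n\le t$.

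Define polynomials by $\Pi_0=0$, $\Pi_1=1$ and

$$\Pi_{n+1}(x)=2x\Pi_n(x)-\kappa_n^2\Pi_{n-1}(x).$$

Each is even or odd. Induction gives $\Pi_{n+1}(t)\ge t\Pi_n(t)>0$ for $n\ge1$. By (12), for some $c>0$,

$$X_1\cdots X_{n-1}=\|\Pi_n(J)u_1\|\ge c\,t^{n-1}.$$

Since $X_n\to\cos\phi_\infty\le t$, we conclude that $\cos\phi_\infty=t$.

On $Z^\perp$, the expression $\|P_{U^\perp}x\|+\|P_{V^\perp}x\|$ is a norm. Hence

$$\|x_k-P_Zx_0\|\asymp r_{2k}+r_{2k+1},\tag{13}$$

where $\asymp$ means equality up to constant factors independent of $k$. Theorem 2 now gives the rate. Q.E.D.

This theorem also covers successive over-relaxation for a symmetric positive definite system with two blocks. Use the inner product defined by the matrix, and let $V$ and $U$ be the solution sets of the two blocks of equations. The relaxed projections are the two half-sweeps, and $\cos\theta_F$ is the spectral radius of the block Jacobi matrix. So the rule converges to Young's optimal parameter from almost every starting vector.

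## 8 - Stability Analysis

Theorem 1 uses the initial rate $\alpha_0=1$. We now show that for subspaces the asymptotic guarantee holds for every initial rate.

**Theorem 5:** *Let $U,V$ be subspaces of $\mathbb R^d$, with $x_0\in U+V$ and $\alpha_0\in(0,2)$. Then $\theta_k$ converges to a limit φ, which is a nonzero principal angle or π/2, and*

$$\limsup_k\|x_k-P_Zx_0\|^{1/k}\le\gamma(\phi).$$

*Thus either $\theta_k\to\theta_F$, or the run has a rate strictly better than $\gamma(\theta_F)$.*

### 8.1 - Reduction to Scalar Sequences

Subtract $P_Zx_0$ and work inside $(U+V)\cap Z^\perp$. There $\|J\|<1$, and the space is the direct sum of $V^\perp$ and $U^\perp$. If some $\alpha_k$ equals 1, Theorem 4 applies. So assume that all $z_n$ are nonzero and that $0<\beta_n<1$ for $n\ge2$.

Write $x_0=w_{-1}-w_0$ with $w_{-1}\in V^\perp$ and $w_0\in U^\perp$. Set $w_{n+1}=w_{n-1}-\omega_nz_n$. Then $x_k=w_{2k-1}-w_{2k}$, so $(w_n)$ is bounded. Moreover

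$$z_n=w_{n-1}-Jw_n,\qquad w_{n+1}=\omega_nJw_n-\beta_nw_{n-1}.\tag{14}$$

Use an orthonormal eigenbasis of $J$. For negative eigenvalues, multiply the coordinates of $w_n$ by $(-1)^n$ and those of $z_n$ by $(-1)^{n-1}$. Then (12) and (14) hold with $J$ replaced by $|J|$ on their right-hand sides.

Let $A_n$ be the norm of the pair $(z_n,z_{n+1})$, and let $A_n(t')$ be the norm of its part at level $t'$. For $n=2k$, the number $\cos\theta_k$ is at most both $\|Ju_n\|$ and $\|Ju_{n+1}\|$. Hence

$$\cos^2\theta_k\le\sum_{t'}t'^2A_n(t')^2/A_n^2.\tag{15}$$

Let $t$ be the highest level for which $A_n(t)/A_n$ does not decay exponentially, and put $\rho=\rho(\arccos t)$. By (15),

$$\beta_n\le\rho^2+\varepsilon_n,$$

where $\varepsilon_n$ denotes an exponentially decaying sequence.

It suffices to prove $\cos\theta_k\to t$. Indeed, the companion matrices of (12) at each level $t'\le t$ then converge to a matrix with characteristic polynomial $x^2-(1+\rho^2)t'x+\rho^2$. Both roots have modulus ρ, so $\limsup A_n(t')^{1/n}\le\rho$. The higher levels are negligible, and (13) gives the rate.

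If $t=0$, convergence follows from (15). From now on $t>0$, so $0<\rho<t<1$.

### 8.2 - Comparison of Levels

We use the classical device of dividing by a positive solution. Below, $c$ denotes a positive constant independent of $n$.

**Lemma 5:** Let $f$ be an eventually positive scalar solution, at level $t$, of the recurrence in (12) or (14). Let $\xi$ solve the same recurrence at level $\mu t$, where $0\le\mu\le1$. For large $n$, put

$$v_n=\frac{\xi_n}{f_n},\qquad\lambda_n=\frac{\omega_ntf_n}{f_{n+1}}>1,\qquad Q_n=v_n^2-2\mu v_nv_{n-1}+v_{n-1}^2.$$

If $\mu=1$, then $v_{n+1}-v_n=(\lambda_n-1)(v_n-v_{n-1})$. If $\mu<1$, the following hold for $0<\eta\le1$, with $c$ depending only on μ.

- If $\lambda_n,\lambda_{n+1}\le2-\eta$, then $Q_{n+2}\le(1-c\eta)Q_n$.
- If $\lambda_n,\lambda_{n+1}\ge2+\eta$, then $Q_{n+2}\ge(1+c\eta)Q_n$.
- If $\lambda_n\ge2-\eta$, then $Q_{n+1}\ge(1-2\eta)Q_n$.

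Proof: Put $B_n=v_{n-1}-\mu v_n$. Substitution gives $v_{n+1}=v_{n-1}-\lambda_nB_n$, which proves the case $\mu=1$. It also gives

$$Q_n=B_n^2+(1-\mu^2)v_n^2,\qquad Q_{n+1}-Q_n=\lambda_n(\lambda_n-2)B_n^2,$$

$$B_{n+1}=(1-\mu^2)v_n+\mu(\lambda_n-1)B_n.$$

For $\mu<1$, the first and last identities give $B_n^2\le Q_n$ and $cQ_n\le\lambda_n^2B_n^2+B_{n+1}^2$. The three assertions now follow from the middle identity. ∎

### 8.3 - Proof of Theorem 5

**Case 1.** Some coordinate $f$ of $w$ at level $t$ satisfies $f_n\ne0$ and $f_{n-1}/f_n\le1/(\rho+n^{-2})$ for infinitely many $n$.

Take a large such index $n_0$, and write $\ell_n=f_n/f_{n-1}$. By (14),

$$\ell_{n+1}=t-\beta_n(f_{n-1}/f_n-t).\tag{16}$$

For large $m$, the inequality $f_{n-1}/f_n\le1/(\rho+1/m)$ therefore implies

$$\ell_{n+1}\ge\rho+\frac1{m+1/\rho}-\frac{\varepsilon_n}\rho.$$

Put $m_n=n_0^2+2(n-n_0)/\rho\le n^2$. The gap $1/(m_n+1/\rho)-1/m_{n+1}$ is at least $(n+1)^{-4}$, which absorbs the exponential error. Induction gives $\ell_n\ge\rho+1/m_n$ for $n>n_0$. We may thus take $f$ eventually positive, and then $\lambda_n\le2-c/n$ for large $n$.

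Since $f$ is bounded, $\ell_n\le1/t$ for some $n>n_0$. By (16), $\rho\le\ell_n\le t$ at all later indices.

Divide the coordinates of $w_n$ by $f_n$. By Lemma 5, the quotients at lower levels tend to zero. The vector $\mathbf v_n$ of quotients at level $t$ has norm at least 1, and $\mathbf v_{n+1}-\mathbf v_n\to0$. The part of $z_n$ at levels up to $t$ is therefore

$$(f_{n-1}-tf_n)(\mathbf v_n+o(1)).$$

These parts have comparable norms at $n$ and $n+1$, so the higher levels are negligible in both $z_n$ and $z_{n+1}$. By (12), $\cos\theta_k\to t$.

**Case 2.** There is no such coordinate.

Take a nonzero coordinate $f$ of $w$ at level $t$. It cannot vanish at a large index $n$, since then $f_{n+1}\ne0$ and $f_n/f_{n+1}=0$. Hence $0<\ell_n<\rho+n^{-2}$ for large $n$, and we may take $f$ eventually positive.

The corresponding coordinate of $z$ is $g_n=f_{n-1}-tf_n>0$. By (14), $\beta_ng_n=tf_n-f_{n+1}$. The function $(1-t\ell)/(t-\ell)$ is increasing and equals $1/\rho$ at $\ell=\rho$. Therefore

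$$\beta_n\le\frac{g_{n+1}}{g_n}=\beta_n\frac{1-t\ell_{n+1}}{t-\ell_{n+1}}\le\frac{\beta_n}\rho\left(1+O(n^{-2})\right).\tag{17}$$

Apply Lemma 5 with the positive solution $g$. Its coefficients satisfy

$$\lambda_n\ge t\rho\left(1+\frac1{\beta_n}\right)\left(1-O(n^{-2})\right)\ge2-O(n^{-2}).\tag{18}$$

So the quotient of any two nonzero coordinates of $z$ at level $t$ is either constant or tends to infinity in modulus. The same holds for its reciprocal, so it is constant. The part of $z_n$ at level $t$ is thus $g_n\mathbf v$ for a fixed $\mathbf v\ne0$, and $A_n(t)\asymp g_n$.

Suppose that $z$ has a nonzero coordinate $\xi$ at a lower level. By (12) and (17),

$$|\xi_n|+|\xi_{n+1}|\asymp|\xi_n|+\beta_{n-1}|\xi_{n-1}|\asymp g_n\sqrt{Q_n}.$$

Lemma 5 and (18) keep $Q_n$ bounded away from zero. Then (15) gives $\limsup\cos\theta_k<t$, so $\limsup\beta_n<\rho^2$. By (18), $\liminf\lambda_n>2$, and $Q_n$ grows exponentially. This makes $A_n(t)/A_n$ decay exponentially, contrary to the choice of $t$.

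Hence no lower level is present, and $z_n=g_n(\mathbf v+o(1))$. Again $\cos\theta_k\to t$. Q.E.D.

## 9 - Conclusions

The angle between two consecutive steps is enough to tune alternating projections. From a standard start, the Fält–Giselsson rule raises the relaxation rate monotonically and never passes the tuned value. It attains the optimal leading term in the iteration count for every linearly regular pair of convex sets. For subspaces with $\alpha_0=1$, it finds the Friedrichs angle from every starting point outside an explicit proper subspace.

Two finer questions remain. We do not know whether the factor $e^{C\sqrt{k\theta}}$ in Theorem 3 is necessary. For $\alpha_0\ne1$, we do not characterize the starting points that lead to a larger limiting angle, although Theorem 5 shows that those runs converge faster.
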